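# LIMITS OF REGRESSION-TYPE INFERENCE IN NONPARAMETRIC AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-type methods for a nonparametric autoregression use the unordered scatterplot of the series against its $d$ lags over a region of interest. We determine what such methods can achieve for the integral of an $s$-Hölder autoregression function over this region. We consider sufficiently large classes of bounded, geometrically mixing Markov chains. The innovation law may depend on the state, and the stationary density is bounded above and below on the region but need not be smooth. The minimax rate of scatterplot procedures is then $T^{-s/(s+d)}+T^{-1/2}$, so that root-$T$ estimation requires $s\ge d$. In the corresponding regression models $s>d/2$ suffices, as it does in the autoregression if the time order is used. The lower bound comes from autoregressions whose scatterplots are nearly indistinguishable from regression samples with a different integral.

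*AMS subject classifications.* Primary 62G08, 62M05; secondary 62C20, 62G15.

*Key words and phrases.* Nonparametric autoregression, nonparametric regression, minimax lower bound, feedback, confidence bands.

## 1. Introduction

A time series is often analysed by plotting $X_t$ against the lag vector $U_t=(X_{t-1},\dots,X_{t-d})$ and treating the plot as a regression sample. This rests on the representation

$$X_t=m(U_t)+\varepsilon_t,\qquad E(\varepsilon_t\mid X_{t-1},X_{t-2},\dots)=0. \tag{1.1}$$

Robinson (1983) justified the practice for kernel estimators at a point. Neumann and Kreiss (1998) did so for a local polynomial estimator (LPE) viewed as a whole curve. They paired it with an LPE in a regression model and applied the pairing to wild bootstrap confidence bands. Their setting is broad: the series is a geometrically mixing Markov chain, the entire law of $\varepsilon_t$ may depend on the state, and the stationary density is only bounded from above and below. They interpreted the result as support for regression methods in general.

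Later work has pointed the same way. Grama and Neumann (2006) proved local asymptotic equivalence of the experiments for i.i.d. innovations with a smooth density. Zhao and Wu (2008), Liu and Wu (2010) and Cattaneo, Masini and Underwood (2022) obtained further bands and couplings.

We ask how far the principle extends, in the setting of Neumann and Kreiss, when the LPE is replaced by an *arbitrary* procedure based on the scatterplot over a cube $I$. It already fails for the linear functional $\int_I m$. For $m$ of Hölder smoothness $s$, under assumptions (B1) to (B3) below with sufficiently generous constants, we obtain the following rates.

| Data | Minimax rate for $\int_I m$ | Rate $T^{-1/2}$ |
|---|---|---|
| Scatterplot of the autoregression | exactly $T^{-s/(s+d)}+T^{-1/2}$ | if and only if $s\ge d$ |
| Scatterplot of the regression | at most $((\log T)^4/T)^{s/d}+T^{-1/2}$ | if $s>d/2$ |
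| Autoregression in time order | at most $((\log T)^4/T)^{s/d}+T^{-1/2}$ | if $s>d/2$ |

With three lags and $s=2$, for example, no scatterplot procedure improves on $T^{-2/5}$, although $T^{-1/2}$ is attainable. The bound covers jackknife and bootstrap bias corrections and cross-fitting with random folds, as long as they are computed from the scatterplot. Moreover, a short scatterplot interval with level $1-\alpha$ in regression can have coverage hardly above $\alpha$ in autoregression. This occurs even with one lag and a bounded derivative, if the bound is large.

That feedback from responses to later design points biases particular estimators is well known; see Haldane (1945) for inverse sampling, Nickell (1981) for panels and Mikusheva and Sølvsten (2023) for least squares with many regressors. The last paper is the closest to ours, and it removes the bias by using the time order. For noiseless integration along a Markov chain, Azaïs, Delyon and Portier (2018) have a term $(Th^d)^{-1}$ in their upper bound, as we do. Minimax lower bounds under feedback are known for linear models with arbitrarily adaptive designs; see Khamaru et al. (2021) and Lin et al. (2023). We know of no earlier lower bound for all scatterplot procedures in a stationary autoregression.

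Our construction starts from the classical observation that contagion and heterogeneity can produce the same counts [Greenwood and Yule (1920), Feller (1943)]. We show that feedback with martingale difference innovations can be imitated, to any polynomial accuracy, by a signed mixture of regression models, and that the imitation shifts the integral of $m$.

Section 2 contains the construction. Section 3 draws the consequences for estimation and confidence statements, and the proofs are collected in Section 4.

## 2. Autoregressions that imitate the wrong regression

We observe $X_{1-d},\dots,X_T$ and write

$$X_t=m(U_t)+\varepsilon_t,\qquad t=1,\dots,T, \tag{2.1}$$

with $m(u)=E(X_t\mid U_t=u)$. Let $I=[0,1)^d$, $s>0$ and $s_0=\lceil s\rceil-1$. We denote by $\mathcal P$ the class of processes with the following properties.

**(B1)** $\{U_t\}$ is a stationary time-homogeneous Markov chain with $\beta$-mixing coefficients $\beta(k)\le C_0\rho^k$, where $\rho<1$.

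**(B2)** $|X_t|\le3$, $E(\varepsilon_t^2\mid U_t)\ge1/C_0$, and $X_t$ has a density bounded by $C_0$. On $I$, the vector $U_t$ has a density with values in $[p_0,C_0]$, where $p_0>0$.

**(B3)** The partial derivatives of $m$ of order $s_0$ are Hölder continuous with exponent $s-s_0$ and constant $L$.

For $d=1$, (B1) and (B2) imply assumptions (A1) to (A3) of Neumann and Kreiss (1998). We call $\mathcal P$ *sufficiently large* if $p_0$ is small enough and $C_0$ and $\rho$ are large enough. These thresholds, like the generic constants $c$ and $C$, never depend on $L$ or $T$.

Neumann and Kreiss attach two regression models to the chain. In the first, $u_1,\dots,u_T$ is a realization of $U_1,\dots,U_T$ and

$$Y_t=m(u_t)+\eta_t,\qquad \eta_t\sim\mathcal L(\varepsilon_t\mid U_t=u_t)\ \text{ independent}. \tag{2.2}$$

In the second, one observes

$$T\ \text{ independent copies of }(U_1,X_1). \tag{2.3}$$

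**DEFINITION 2.1.** The *scatterplot* is the unordered collection of those pairs (regressor, response) whose regressor lies in $I$. A *scatterplot procedure* is a measurable function of the scatterplot and of independent auxiliary randomness. It may depend on $T$ and on the constants of $\mathcal P$.

The LPE on $[a,b]$ and the wild bootstrap bands of Neumann and Kreiss are scatterplot procedures whenever $[a-2h,b+2h]\subset I$.

For $P\in\mathcal P$, let $P^A$, $P^F$ and $P^R$ be the laws of the scatterplot in (2.1), (2.2) and (2.3), respectively, where $P^F$ is averaged over the design. We write $\|\cdot\|_{TV}$ for the total variation distance, taken as a supremum over events. Put

$$\theta_B=\frac1{|B|}\int_B m(u)\,du,\qquad \delta_T=L^{d/(s+d)}\,T^{-s/(s+d)}.$$

**THEOREM 2.1.** *Let $\epsilon>0$ and let $\mathcal P$ be sufficiently large, depending on $\epsilon$, $s$ and $d$. There is a constant $c_*=c_*(\epsilon,s,d)>0$ such that, for all large $T$, there are priors $\Pi_0,\Pi_1$ on $\mathcal P$ and numbers $\theta_0,\theta_1$ with $\theta_1-\theta_0\ge c_*\delta_T$ and the following properties.*

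(i) *The law $\int P^A\,d\Pi_0$ is within total variation distance $\epsilon$ of each of*

$$\int P^A\,d\Pi_1,\qquad \int P^F\,d\Pi_1,\qquad \int P^R\,d\Pi_1.$$

(ii) *If $B_T\subseteq I$ are cubes with $|B_T|\,T^{d/(s+d)}\to\infty$, then $(\theta_{B_T}-\theta_i)/\delta_T\to0$ in $\Pi_i$-probability, for $i=0,1$.*

### 2.1. A family of Markov chains

Our chains spend most of their time outside $I$ and make short excursions to small cells. In some cells, the response decides whether the same cell is visited again.

Fix a nonzero $C^\infty$ function $\psi$ with $0\le\psi\le1$ and compact support in $(0,1)^d$. Put $\vartheta=\frac12\int\psi$ and $\gamma=(1-\vartheta)/\vartheta$, and let $\kappa>0$ be small. Partition $I$, up to a null set, into finitely or countably many cubes $Q$, called *cells*. Let $h_Q$ be the side of $Q$, and let $\psi_Q$ be $\psi$ rescaled to $Q$.

Each cell carries a *mark*, which consists of a height $y_Q\in[1,2]$, a tilt $a_Q\in[-\frac12,0]$ and a type. The type is *ordinary* or *feedback*, and feedback cells have $a_Q=0$.

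Values with $2\le|x|\le3$ encode *letters* $\mathsf o$, $\mathsf g_Q$ and $\mathsf r_Q$. Choose disjoint intervals $J_\alpha\subset[0,\frac12]$, of length $\frac14$ for $\alpha=\mathsf o$ and of length $|Q|/8$ for $\alpha=\mathsf g_Q,\mathsf r_Q$. To emit $\pm\alpha$ means to draw $\pm V$, with $V$ uniform on $\{v:|v-\frac52|\in J_\alpha\}$. Thus $EV=\frac52$ for every letter.

We define two probability laws for a pair consisting of a regressor $u\in Q$ and a response.

- Under $\nu_Q$, the response is $+\mathsf o$, and $u$ has density $\psi_Q(u)/(2\vartheta|Q|)$. We call such pairs *terminal*.
- Under $\nu_Q'$, the response is $+\mathsf r_Q$ with subdensity $(1-\psi_Q(u))/(2(1-\vartheta)|Q|)$, and $-\mathsf r_Q$ with subdensity $1/(2(1-\vartheta)|Q|)$.

A visit to $Q$ will produce a pair with law

$$H_Q=\frac{(1+a_Q)\nu_Q+\gamma\nu_Q'}{1+a_Q+\gamma}.$$

The letter $\mathsf g_Q$ is *active for $Q$*, and so is $\mathsf r_Q$ if $Q$ is a feedback cell. All other letters are *idle*, and time $t$ is called idle if $X_t$ is an idle letter. The transitions are as follows.

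(a) If $U_t\in Q$, then $X_t$ is drawn from the conditional law of the response under $H_Q$.

(b) Suppose the most recent letter in $U_t$ is active for $Q$ and has been followed by $i<d$ coordinates. With probability $\frac12$, $X_t$ is the next coordinate of a regressor distributed as under $H_Q$. Coordinates are written in the order $d,d-1,\dots,1$, each from its conditional law given the preceding ones. Otherwise $X_t$ is $\pm\mathsf g_Q$, and the writing starts afresh. The probability of the sign is chosen so that $E(X_t\mid U_t)=0$.

(c) If $X_{t-1}$ is idle, then $X_t$ is $\pm\mathsf g_Q$ with probability $q_Q$ and $\pm\mathsf o$ with probability $1-q$, where $q=\sum_Qq_Q$. The sign is fair. The same rule applies in all states that the process never enters.

An *excursion* is a maximal run of nonidle times, together with the response that ends it. Its duration is the number of these nonidle times. An excursion to an ordinary cell makes one visit. An excursion to a feedback cell makes independent visits up to and including the first terminal pair. Let $\ell_Q$ be the mean duration of an excursion to $Q$, and set

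$$\lambda_Q=\begin{cases}\kappa|Q|y_Q(1+a_Q+\gamma),&Q\text{ ordinary},\\ \kappa|Q|y_Q,&Q\text{ feedback},\end{cases}\qquad \omega=1-\sum_Q\lambda_Q\ell_Q,\qquad q_Q=\frac{\lambda_Q}{\omega}. \tag{2.4}$$

**LEMMA 2.1.** *There are positive constants $\kappa_0,c_1,C_0$ and $\rho<1$, depending only on $s$, $d$ and $\psi$, such that the following holds for $\kappa\le\kappa_0$, all partitions and all marks. The chain has a stationary version satisfying* (B1) *and* (B2) *with $p_0=\kappa$. Its autoregression function vanishes outside the cells, and*

$$m(u)=\frac52\,\frac{a_Q\psi_Q(u)}{2+a_Q\psi_Q(u)},\qquad u\in Q. \tag{2.5}$$

*Assumption* (B3) *holds if $|a_Q|\le c_1Lh_Q^s$ for all $Q$.*

For small $\kappa$, the cells are almost independent. Let $\tilde P$ be the law of the scatterplot obtained by superposing, independently for each $Q$, a Poisson$(T\lambda_Q)$ number of independent excursions to $Q$.

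**LEMMA 2.2.** *For small $\kappa$ and $T\ge T_0(\kappa)$, uniformly in the partition and the marks,*

$$\|P^A-\tilde P\|_{TV}\le C\sqrt\kappa.$$

*If all cells are ordinary, then $P^F=P^A$ and $\|P^R-\tilde P\|_{TV}\le C\kappa$. Here $C$ depends only on $d$ and $\psi$.*

### 2.2. Imitation of feedback by heterogeneity

Consider one cell under $\tilde P$ and put $\mu=\kappa T|Q|$. Let $l$ and $k$ be its numbers of terminal and nonterminal pairs. Given $(l,k)$, the pairs form independent samples from $\nu_Q$ and $\nu_Q'$, whatever the mark. Hence only the law of $(l,k)$ matters.

In an ordinary cell with height $y$ and tilt $a$,

$$l\sim\mathrm{Poisson}(\mu y(1+a)),\qquad k\sim\mathrm{Poisson}(\gamma\mu y)\quad\text{independently}. \tag{2.6}$$

In a feedback cell, each excursion has a geometric number of nonterminal pairs with mean $\gamma$. This is a Poisson variable with an exponentially distributed mean. Let $\Gamma_l$ be a sum of $l$ independent standard exponential variables, with $\Gamma_0=0$. For height $z$ we therefore have

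$$l\sim\mathrm{Poisson}(\mu z),\qquad k\mid(l,\Gamma_l)\sim\mathrm{Poisson}(\gamma\Gamma_l). \tag{2.7}$$

The next assertion is the core of the lower bound.

**PROPOSITION 2.1.** *For every integer $K\ge1$ there are $c,C,\mu_0>0$ such that, for $\mu\ge\mu_0$, there are two distributions $\pi_0,\pi_1$ of the mark with the following properties.*

(i) *Both are supported on $|a|\le K/\mu$, and $\pi_1$ charges only ordinary cells.*

(ii) *The two resulting laws of $(l,k)$ are within total variation distance $C\mu^{-K/2}$.*

(iii) $\int a\,d\pi_1-\int a\,d\pi_0\ge c/\mu$.

## 3. Consequences for statistical inference

### 3.1. Estimation of averages

We begin with what can be achieved. Divide $I$ into cells $Q$ of equal side $h$, where $1/h$ is an integer, and put $n=Th^d$. Let $\phi$ be a vector listing an orthonormal basis, in $L_2(I)$, of the polynomials of degree at most $s_0$, with first entry 1. Let $\phi_Q$ be $\phi$ composed with the natural affine map from $Q$ onto $I$, and zero outside $Q$. Define

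$$\hat G_Q=\sum_{t=1}^T\phi_Q(U_t)\phi_Q(U_t)',\qquad A_Q=\{\lambda_{\min}(\hat G_Q)\ge p_0n/2\}.$$

For a union $B$ of cells, the average of the cellwise polynomial fits is

$$\hat\theta_B=\frac{h^d}{|B|}\sum_{Q\subseteq B}1_{A_Q}\,e_1'\hat G_Q^{-1}\sum_{t=1}^T\phi_Q(U_t)X_t, \tag{3.1}$$

where $e_1$ is the first unit vector. This is a scatterplot procedure, and it is defined in the same way in (2.2) and (2.3). All estimators are truncated to $[-3,3]$, which can only reduce their error.

**PROPOSITION 3.1.** *There is a constant $C$, depending only on $s,d,p_0,C_0$ and $\rho$, such that the following holds for all $P\in\mathcal P$ and $T\ge2$.*

(i) *In model* (2.1),

$$E|\hat\theta_I-\theta_I|\le C\{Lh^s+T^{-1/2}+(Th^d)^{-1}\}.$$

(ii) *If $Th^d\ge C(\log T)^4$, then in model* (2.3),

$$E|\hat\theta_B-\theta_B|\le C\{Lh^s+(T|B|)^{-1/2}\}. \tag{3.2}$$

*The same bound holds in model* (2.2), *uniformly over a set of designs of probability at least $1-CT^{-2}$.*

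(iii) *If $Th^d\ge C(\log T)^4$, there is an estimator $\check\theta_B$ that uses the time order and satisfies* (3.2) *in model* (2.1).

Only (i) contains the term $(Th^d)^{-1}$. One might hope to remove it by a better estimator. The next theorem shows that no scatterplot procedure improves on the resulting rate.

**THEOREM 3.1.** *If $\mathcal P$ is sufficiently large, then, for all large $T$,*

$$c\,(\delta_T+T^{-1/2})\le\inf_{\hat\theta}\sup_{P\in\mathcal P}E|\hat\theta-\theta_I|\le C\,(\delta_T+T^{-1/2})$$

*in model* (2.1), *where the infimum is over all scatterplot procedures. The rate is attained by* (3.1) *with $h\asymp(LT)^{-1/(s+d)}$.*

The theory of Neumann and Kreiss concerns one chain observed for longer and longer times. The obstruction persists in that framework.

**THEOREM 3.2.** *Let $\epsilon>0$ and let $\mathcal P$ be sufficiently large, depending on $\epsilon$. For every sequence $\hat\theta_T$ of scatterplot estimators and every positive sequence $\xi_T=o(\delta_T)$, there is a $P\in\mathcal P$, not depending on $T$, such that in model* (2.1)

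$$\limsup_{T\to\infty}P\big(|\hat\theta_T-\theta_I|>\xi_T\big)\ge\tfrac12-\epsilon.$$

**REMARK 1.** This limits any extension of the strong approximation beyond the LPE curve. Let $d/2<s<d$, and take any scatterplot estimator that is root-$T$ consistent in (2.2) or (2.3) for every $P\in\mathcal P$. Such estimators exist by (3.2). Choose $T^{-1/2}\ll\xi_T\ll\delta_T$. For the chain of Theorem 3.2 and under *every* pairing of the two models, the two versions of the estimator differ by more than $\xi_T/2$ with probability at least $\frac12-\epsilon-o(1)$ along a subsequence. The pairing error thus dominates the stochastic fluctuations in the regression model.

### 3.2. Confidence intervals and bands

For confidence statements, the shift in Theorem 2.1 can essentially turn the nominal level into its complement.

**COROLLARY 3.1.** *Let $\epsilon$, $\mathcal P$, $c_*$ and $B_T$ be as in Theorem 2.1, and let $\mathcal C_T$ be an interval computed by a scatterplot procedure. Suppose that, for one $M\in\{A,F,R\}$,*

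$$\liminf_{T\to\infty}\inf_{P\in\mathcal P}P^M\big(\theta_{B_T}\in\mathcal C_T,\ |\mathcal C_T|\le c_*\delta_T/2\big)\ge1-\alpha.$$

*Then*

$$\limsup_{T\to\infty}\inf_{P\in\mathcal P}P^A(\theta_{B_T}\in\mathcal C_T)\le\alpha+\epsilon.$$

For $B_T=I$ and $s<d$, intervals satisfying the hypothesis in the regression models follow from Markov's inequality and (3.2), with $Th^d\asymp(\log T)^4$. They also exist for $s=d$ if $L$ is large, because then $\delta_T=(L/T)^{1/2}$ and the constant in (3.2) does not depend on $L$. For $s=d=1$, the chains in our priors satisfy all of (A1) to (A4) of Neumann and Kreiss, with $p=1$ and uniform constants.

**REMARK 2.** The bands of Neumann and Kreiss that need no smoothness assumption cover a local average of $m$ weighted by the observed design. One would prefer the design-free average over a window of length $b$. Let $d=1$, $s<1$ and $b\gg T^{-(1-s)/(1+s)}\log T$. The usual band width $(\log T/(Tb))^{1/2}$ is then $o(\delta_T)$. By Corollary 3.1 with $M=A$, no scatterplot band of this width covers the design-free average, uniformly over a sufficiently large $\mathcal P$, at a given level above $\frac12$. This is so even for a single window, whereas in regression (3.2) gives intervals of length $O((Tb)^{-1/2})$.

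### 3.3. Some further remarks

*Relation to the approximation of the LPE.* Our results do not contradict the strong approximation of Neumann and Kreiss. The effect of feedback has order $(Th^d)^{-1}$, which is far below the pointwise noise of an LPE. It matters because it survives averaging, while the noise shrinks.

*The restriction to a region.* Some restriction of this kind is needed in Definition 2.1. If the observed values are distinct, the complete set of pairs can be chained together, and this recovers the time order. The estimator in Proposition 3.1(iii) uses only the pairs over $I$ and their time indices. Restoring the order is therefore enough to remove the loss.

*What is not claimed.* The examples use state-dependent innovation laws, a discontinuous stationary density and transition densities that are not uniformly bounded. We make no claim for i.i.d. innovations with a bounded density. Nor do we claim that the rate obtained from (3.2) is optimal for $s\le d/2$.

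## 4. Proofs

We write $\mathrm{Po}(j;\lambda)=e^{-\lambda}\lambda^j/j!$.

**PROOF OF LEMMA 2.1.** The time from the start of a visit to its response is one plus the waiting time for $d$ consecutive heads of a fair coin. A feedback excursion has a geometric number of visits with mean $1+\gamma$. Hence the durations have uniformly bounded second moments. For small $\kappa$ we get $\omega\ge1-C\kappa$, $q\asymp\kappa$ and $q\le\frac14$.

The process regenerates at idle times, and the mean return time is $1+\sum q_Q\ell_Q=1/\omega$. Thus there is a stationary version in which a time is idle with probability $\omega$ and excursions to $Q$ start at rate $\omega q_Q=\lambda_Q$. For both types of cell, the law of $(U_t,X_t)$ restricted to $\{U_t\in Q\}$ is therefore

$$\kappa|Q|y_Q\{(1+a_Q)\nu_Q+\gamma\nu_Q'\}. \tag{4.1}$$

Under (4.1), the responses $+\mathsf o$, $+\mathsf r_Q$ and $-\mathsf r_Q$ have subdensities $\kappa y_Q/(2\vartheta)$ times $(1+a_Q)\psi_Q$, $1-\psi_Q$ and $1$, respectively. This gives (2.5). It also shows that the density of $U_t$ on $Q$ is $\kappa y_Q(2+a_Q\psi_Q)/(2\vartheta)\in[\kappa,2\kappa/\vartheta]$.

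In (a), the negative sign has conditional probability between $\frac12$ and $\frac23$. In (b), the required choice of sign is possible because the coordinate lies in $[0,1)$ and $EV=\frac52$. In (b) and (c), $X_t$ has conditional mean zero and is a letter with probability at least $\frac12$. So the conditional variance is bounded away from zero, and $m=0$ outside the cells.

Each of $\mathsf g_Q$ and $\mathsf r_Q$ is emitted at rate at most $C|Q|$, and its modulus is uniform on a set of measure $|Q|/4$. The $j$th coordinate of a point of $Q$ is written at rate at most $C|Q|$, with density at most $2/h_Q$. The numbers $h_Q^{d-1}$, summed over the cells whose $j$th projection contains a given point, total at most 1. Hence the density of $X_t$ is bounded.

From any state, an idle time is reached within $d+2$ steps with probability at least $c$. Indeed, it suffices to emit an active letter, write $d$ coordinates and obtain a terminal pair. An idle letter is followed by $\pm\mathsf o$ with probability at least $\frac12$. So the $(2d+2)$-step transition law dominates a fixed positive multiple of the law of $d$ independent letters $\pm\mathsf o$ with fair signs. This is Doeblin's condition, and (B1) follows.

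Finally, the derivatives of $a\psi/(2+a\psi)$ of any fixed order are $O(|a|)$. The piece of $m$ on $Q$, extended by zero, therefore has Hölder constant at most $C|a_Q|h_Q^{-s}$. The pieces have disjoint supports, which gives (B3). □

**PROOF OF LEMMA 2.2.** Put $\Lambda=T\omega q=T\sum\lambda_Q$. Under $\tilde P$ we superpose $N\sim\mathrm{Poisson}(\Lambda)$ independent excursions, each going to $Q$ with probability $q_Q/q$. Let $M$ be $T$ minus their total duration. By (2.4),

$$EM=T\omega=\Lambda/q,\qquad \operatorname{var}(M)\le C\Lambda.$$

By Chebyshev's inequality, the event

$$\mathcal E=\big\{\max(|N-\Lambda|,\,|M-\Lambda/q|)\le q^{-1/4}\Lambda^{1/2}\big\}$$

has probability at least $1-C\sqrt q$. For $T\ge T_0(\kappa)$, we have $N\le\frac32\Lambda<\Lambda/(2q)\le M$ on $\mathcal E$.

Now consider the chain on the event that times $0$ and $T$ are both idle. A given sequence of $N$ excursions between them leaves $M$ steps taken from idle times, and any $N$ of these steps may start the excursions. The resulting subprobability law of the sequence of excursions thus has density

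$$\omega\,\frac{\binom MNq^N(1-q)^{M-N}}{\mathrm{Po}(N;\Lambda)}=\omega\,\frac{\mathrm{Po}(M-N;(1-q)M)}{\mathrm{Po}(M;M)}\cdot\frac{\mathrm{Po}(N;qM)}{\mathrm{Po}(N;\Lambda)} \tag{4.2}$$

on $\mathcal E$, with respect to its law in the Poisson model.

The sequence $\mathrm{Po}(j;j)$ decreases, and $\log x\le x-1$ gives $\mathrm{Po}(j;\lambda)\ge\mathrm{Po}(j;j)e^{-(j-\lambda)^2/\lambda}$. On $\mathcal E$, the first ratio on the right of (4.2) is therefore at least

$$\exp\Big\{-\frac{(N-qM)^2}{(1-q)M}\Big\}\ge e^{-16\sqrt q}.$$

Write $qM=\Lambda(1+x)$, so that $|x|\le q^{3/4}\Lambda^{-1/2}\le\frac12$. The second ratio is

$$(1+x)^Ne^{-\Lambda x}\ge\exp\{(N-\Lambda)x-Nx^2\}\ge e^{-2\sqrt q}.$$

Thus (4.2) is at least $1-C\sqrt\kappa$ on $\mathcal E$, which proves the first assertion.

Suppose that all cells are ordinary. Every response is then idle and has no influence on later values. Given the times and positions of the visits, the responses are independent with their conditional laws, so $P^F=P^A$. Moreover, $\tilde P$ is the Poisson process whose intensity on $Q$ is $T$ times (4.1), and $P^R$ is the corresponding binomial process. Their distance is at most that between $\mathrm{Bin}(T,p)$ and $\mathrm{Poisson}(Tp)$, where $p=P(U_t\in I)\le C\kappa$. The latter distance is at most $p$ [Barbour and Hall (1984)]. □

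**PROOF OF PROPOSITION 2.1.**

(i) *Outline.* Fix a $C^\infty$ probability density $f$ on $\mathbb R$ supported in $[1,2]$. Let $F$ be the law (2.7) of $(l,k)$, mixed over $z\sim f$, and let $O_{y,a}$ be the law (2.6). We construct a signed measure $\sigma$ of bounded total variation norm $|\sigma|_1$ such that

$$\Big|F-\int O_{y,a}\,d\sigma(y,a)\Big|_1\le\Delta:=C\mu^{-(K+1)/2}, \tag{4.3}$$

while $\int a\,d\sigma$ has exact order $1/\mu$. The priors are then formed from the positive and negative parts of $\sigma$, a device familiar from Lepski, Nemirovski and Spokoiny (1999).

(ii) *An exchange identity.* In (2.7) put $y=\Gamma_l/\mu$. Given $(l,y)$, the count $k$ is Poisson$(\gamma\mu y)$ in both (2.6) and (2.7). It is therefore enough to prove (4.3) for the corresponding measures of $(l,y)$.

If $l\sim\mathrm{Poisson}(\mu z)$, then $\Gamma_l$ is compound Poisson with $j$th cumulant $j!\,\mu z$. Consequently,

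$$\sum_{l\ge0}\mathrm{Po}(l;\mu z)\,E|\Gamma_l/\mu-z|^{K+1}\le C\mu^{-(K+1)/2},\qquad z\in[1,2],\ \mu\ge1. \tag{4.4}$$

All derivatives of $f$ vanish at 1 and 2, so $f(z)\le C|z-y|^{K+1}$ whenever $y\notin[1,2]$. By (4.4), the event $\{y\notin[1,2]\}$ has probability at most $C\mu^{-(K+1)/2}$.

For $l\ge1$ and $y>0$, the joint density of $(z,l,y)$ is

$$f(z)\,\mathrm{Po}(l;\mu z)\,\mu\,\mathrm{Po}(l-1;\mu y)=\frac{zf(z)}{y}\,\mathrm{Po}(l;\mu y)\,\mu\,\mathrm{Po}(l-1;\mu z).$$

On the right, $\mu\,\mathrm{Po}(l-1;\mu z)$ is the density of $\Gamma_l/\mu$ at $z$. Put $\varphi(z)=zf(z)$ and integrate over $z$. The density of $(l,y)$ is then

$$y^{-1}\,\mathrm{Po}(l;\mu y)\,E\varphi(\Gamma_l/\mu),\qquad y>0, \tag{4.5}$$

where the expectation is taken for fixed $l$. This also holds for $l=0$, since $\varphi(0)=0$.

(iii) *The signed mixture.* The function $\zeta\mapsto\varphi(-\log\zeta)$ is smooth on $[0,1]$. Write its Taylor polynomial of degree $K$ at $e^{-y}$ as $\sum_{j=0}^Kb_j(y)\zeta^j$. The $b_j$ are continuous on $[1,2]$. Since $|e^{-z}-e^{-y}|\le|z-y|$, we have, for $y\in[1,2]$ and $z\ge0$,

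$$\Big|\varphi(z)-\sum_{j=0}^Kb_j(y)e^{-jz}\Big|\le C|z-y|^{K+1},\qquad -\sum_{j=0}^Kj\,b_j(y)e^{-jy}=\varphi'(y). \tag{4.6}$$

Let $a_j=-j/(\mu+j)$, which lies in $[-\frac12,0]$ for $\mu\ge K$. Then $Ee^{-j\Gamma_l/\mu}=(1+a_j)^l$. Define

$$\sigma(dy,\{a_j\})=y^{-1}b_j(y)\,e^{\mu ya_j}\,dy,\qquad y\in[1,2],\quad j=0,\dots,K.$$

As $a_j\le0$, we have $|\sigma|_1\le C$. The identity $e^{\mu ya}\mathrm{Po}(l;\mu y(1+a))=(1+a)^l\mathrm{Po}(l;\mu y)$ shows that mixing (2.6) by $\sigma$ gives $(l,y)$ the signed density

$$y^{-1}\,\mathrm{Po}(l;\mu y)\,E\sum_{j=0}^Kb_j(y)e^{-j\Gamma_l/\mu},\qquad y\in[1,2]. \tag{4.7}$$

By (4.6), the $L_1$-distance between (4.5) and (4.7) over $y\in[1,2]$ is at most

$$C\int_1^2\sum_{l\ge0}\mathrm{Po}(l;\mu y)\,E|\Gamma_l/\mu-y|^{K+1}\,dy.$$

Now (4.4) and the bound for $\{y\notin[1,2]\}$ yield (4.3).

(iv) *The shift.* As $\mu\to\infty$, we have $\mu a_j\to-j$. Dominated convergence, (4.6) and integration by parts give

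$$\mu\int a\,d\sigma\longrightarrow\int_1^2\frac{\varphi'(y)}y\,dy=\int_1^2\frac{f(y)}y\,dy\ge\frac12. \tag{4.8}$$

(v) *The priors.* Write $\sigma=\sigma^+-\sigma^-$, both parts being measures on ordinary marks. Let $\pi_f$ be the distribution of a feedback mark with height $z\sim f$. Set

$$Z_0=1+|\sigma^-|_1,\qquad Z_1=|\sigma^+|_1,\qquad \pi_0=\frac{\pi_f+\sigma^-}{Z_0},\qquad \pi_1=\frac{\sigma^+}{Z_1}.$$

Then $1\le Z_0\le C$, and comparing total masses in (4.3) gives $|Z_0-Z_1|\le\Delta$. Assertion (i) is clear.

The two laws $M_0,M_1$ of $(l,k)$ satisfy $|Z_0M_0-Z_1M_1|_1\le\Delta$ by (4.3). Hence $|M_0-M_1|_1\le2\Delta$, which proves assertion (ii). Since $a=0$ under $\pi_f$,

$$\int a\,d\pi_1-\int a\,d\pi_0=\frac1{Z_0}\int a\,d\sigma+\Big(1-\frac{Z_1}{Z_0}\Big)\int a\,d\pi_1.$$

The last term is $O(\Delta/\mu)$, so assertion (iii) follows from (4.8). □

**PROOF OF THEOREM 2.1.** We use product priors over many cells, as Robins et al. (2009) do for functionals of independent data. Fix an integer $K>2d/s$. Choose $\kappa$ so small that the bounds in Lemma 2.2 are at most $\epsilon/3$, and let $\mathcal P$ be large enough to accommodate the constants of Lemma 2.1.

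Let $h=h(T)$ be the smallest power of 2 with

$$K/(\kappa Th^d)\le c_1Lh^s.$$

Then $h\asymp(LT)^{-1/(s+d)}$, and $\mu=\kappa Th^d$ satisfies $1/\mu\asymp\delta_T$. Partition $I$ into $h^{-d}$ cells of side $h$. Under $\Pi_i$, give them independent marks with the distribution $\pi_i$ of Proposition 2.1. By Lemma 2.1, all resulting chains belong to $\mathcal P$.

The cells are independent under $\int\tilde P\,d\Pi_i$. Hence

$$\Big\|\int\tilde P\,d\Pi_0-\int\tilde P\,d\Pi_1\Big\|_{TV}\le Ch^{-d}\mu^{-K/2}\longrightarrow0 \tag{4.9}$$

by the choice of $K$. All cells are ordinary under $\Pi_1$, so (i) follows from Lemma 2.2.

By (2.5), $|m|\le C/\mu$, and the average of $m$ over $Q$ is $\frac52\vartheta a_Q+O(\mu^{-2})$. Put $\theta_i=\frac52\vartheta\int a\,d\pi_i$. Proposition 2.1(iii) gives $\theta_1-\theta_0\ge c_*\delta_T$.

Since $|B_T|/h^d\to\infty$, the cells cut by the boundary of $B_T$ occupy a vanishing fraction of it. The average of $a_Q$ over the cells inside $B_T$ has variance $O(\mu^{-2}h^d/|B_T|)=o(\mu^{-2})$. This proves (ii). □

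**PROOF OF PROPOSITION 3.1.** Let $\beta_Q'\phi_Q$ be the $L_2(Q)$-projection of $m$ on the polynomials of degree at most $s_0$. Then $|\beta_Q|\le3$, and $e_1'\beta_Q$ is the average of $m$ over $Q$. The projection is bounded in the supremum norm, so Taylor's formula gives

$$|m-\beta_Q'\phi_Q|\le CLh^s\quad\text{on }Q. \tag{4.10}$$

By (B2), the eigenvalues of $G_Q=E\hat G_Q$ lie in $[p_0n,C_0n]$.

(i) *The scatterplot estimator in the autoregression.* Put $D_Q=\|\hat G_Q-G_Q\|$ and $Z_Q=\sum_t\phi_Q(U_t)\varepsilon_t$. Fix an entry $g_Q$ of $\phi_Q\phi_Q'$. The function $(u,u')\mapsto\sum_Qg_Q(u)g_Q(u')$ is bounded, uniformly in $h$. Hence $|\sum_Q\operatorname{cov}(g_Q(U_0),g_Q(U_k))|$ is at most $C$ for $k=0$ and at most $C\beta(k)$ for $k\ge1$. The $\varepsilon_t$ are martingale differences. These two facts give

$$\sum_QED_Q^2\le CT,\qquad \sum_QE|Z_Q|^2\le CT. \tag{4.11}$$

On $A_Q$ we have $\hat G_Q^{-1}-G_Q^{-1}=\hat G_Q^{-1}(G_Q-\hat G_Q)G_Q^{-1}$. Outside $A_Q$ we have $D_Q\ge p_0n/2$. In both cases,

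$$\|1_{A_Q}\hat G_Q^{-1}-G_Q^{-1}\|\le CD_Q/n^2,\qquad 1-1_{A_Q}\le CD_Q^2/n^2.$$

The remainders in (4.10) contribute at most $h^d(C/n)\,T\,Lh^s=CLh^s$ to (3.1). Therefore

$$|\hat\theta_I-\theta_I|\le CLh^s+\Big|h^d\sum_Qe_1'G_Q^{-1}Z_Q\Big|+\frac{Ch^d}{n^2}\sum_Q\big(D_Q|Z_Q|+D_Q^2\big).$$

The sum in the second term is a martingale with $T$ increments of size $O(1/T)$, so this term has mean at most $CT^{-1/2}$. By (4.11) and the Cauchy–Schwarz inequality, the third term has mean at most $Ch^dT/n^2=C/n$.

(ii) *The regression models.* For a block $\mathcal T$ of consecutive times, put $\hat G_{Q,\mathcal T}=\sum_{t\in\mathcal T}\phi_Q(U_t)\phi_Q(U_t)'$. Call $\mathcal T$ *regular* if the eigenvalues of all $\hat G_{Q,\mathcal T}$ lie in $[\frac12p_0|\mathcal T|h^d,\,2C_0|\mathcal T|h^d]$. We claim that, for a suitable $C_1$,

$$P(\mathcal T\text{ is not regular})\le CT^{-2}\qquad\text{if }|\mathcal T|h^d\ge C_1(\log T)^2. \tag{4.12}$$

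Choose $b=O(\log T)$ with $\beta(b)\le T^{-4}$, and split $\mathcal T$ into $b$ arithmetic progressions of step $b$. Along each progression, the $U_t$ are within total variation distance $T\beta(b)$ of an independent sample. Each $g_Q(U_t)$ is bounded and has variance $O(h^d)$. By Bernstein's inequality, its average over such an independent sample deviates from its mean by more than $ch^d$ with probability at most $2\exp(-c'|\mathcal T|h^d/b)$. A union bound over progressions, entries and the at most $T$ cells proves (4.12). The same argument applies to the design in (2.3).

Now condition on a design for which $\{1,\dots,T\}$ is regular. All events $A_Q$ hold, and each cell contains at most $2C_0n$ points. By (4.10), the bias of (3.1) is at most $CLh^s$. Its variance is at most

$$C\,(h^d/|B|)^2\sum_{Q\subseteq B}e_1'\hat G_Q^{-1}e_1\le C/(T|B|).$$

This proves the assertion for (2.2). For (2.3), we average over the design and use (4.12) and the truncation.

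(iii) *Use of the time order.* We use a blockwise version of the predictable weights of Deshpande et al. (2018). Put $c_2=p_0/(4C_0)$ and $J=\lceil c_2^{-1}\log T\rceil$. Take successive blocks $\mathcal T_1,\dots,\mathcal T_J$ of lengths $\lfloor T/(2j^2)\rfloor$. They fit into $\{1,\dots,T\}$. By (4.12) and the condition on $h$, they are all regular with probability at least $1-C/T$.

Let $\tau_j=(2C_0|\mathcal T_j|h^d)^{-1}$ and $v_{Q,0}=e_1$. Define

$$v_{Q,j}=v_{Q,j-1}-\tau_j\hat G_{Q,\mathcal T_j}v_{Q,j-1},\qquad W_t=\frac{h^d}{|B|}\,\tau_j\sum_{Q\subseteq B}v_{Q,j-1}'\phi_Q(U_t)\quad(t\in\mathcal T_j),$$

and let $\check\theta_B$ be the truncation of $\sum_tW_tX_t$. The recursion telescopes, and we obtain

$$\sum_tW_t\sum_Q\beta_Q'\phi_Q(U_t)=\theta_B-\frac{h^d}{|B|}\sum_{Q\subseteq B}v_{Q,J}'\beta_Q. \tag{4.13}$$

If the first $j$ blocks are regular, then $|v_{Q,j}|\le(1-c_2)^j$. So the last term of (4.13) is at most $3/T$ in modulus when all blocks are regular.

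For $t\in\mathcal T_j$, let $W_t^\circ=W_t$ if the first $j-1$ blocks are regular, and $W_t^\circ=0$ otherwise. Then $W_t^\circ$ is a function of $X_{1-d},\dots,X_{t-1}$, and

$$|W_t^\circ|\le\frac{C(1-c_2)^j}{|B|\,|\mathcal T_j|}\,1(U_t\in B).$$

Since $P(U_t\in B)\le C_0|B|$, it follows that

$$E\sum_t|W_t^\circ|\le C,\qquad E\Big(\sum_tW_t^\circ\varepsilon_t\Big)^2\le\frac C{T|B|}\sum_{j\ge1}j^2(1-c_2)^{2j}\le\frac C{T|B|}.$$

When all blocks are regular, $W_t^\circ=W_t$ for all $t$. The last display, (4.10) and (4.13) then give (3.2). The exceptional event contributes at most $C/T$. □

**PROOF OF THEOREM 3.1.** The upper bound is Proposition 3.1(i).

For the lower bound, apply Theorem 2.1 with $\epsilon=\frac14$ and $B_T=I$. Given $\hat\theta$, decide for $\Pi_1$ if $\hat\theta>(\theta_0+\theta_1)/2$. By Theorem 2.1(i), the two error probabilities sum to at least $\frac34$. By Theorem 2.1(ii), an error implies $|\hat\theta-\theta_I|\ge c_*\delta_T/4$, except on an event of probability $o(1)$. Thus the minimax risk is at least $c\delta_T$.

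For the term $T^{-1/2}$, take the single ordinary cell $Q=I$ with $y=1$ and $a\in\{0,-T^{-1/2}\}$. Both chains belong to $\mathcal P$ for large $T$, and their values of $\theta_I$ differ by at least $cT^{-1/2}$. The $\chi^2$-divergence of the second law (2.6) from the first is $e^\kappa-1$. By Lemma 2.2, the two scatterplot laws are within distance $\frac12$ for small $\kappa$. The same testing argument applies. □

**PROOF OF THEOREM 3.2.** Take $K$, $\kappa$ and $h(T)$ as in the proof of Theorem 2.1. Let $I_j=[2^{-j},2^{1-j})\times[0,1)^{d-1}$ for $j\ge1$. Choose $T_j$ increasing so quickly that $h_j=h(T_j)$ and $\mu_j=\kappa T_jh_j^d$ satisfy

$$h_j\le2^{-j},\qquad \mu_j\ge\mu_0,\qquad 2^{-j}h_j^{-d}\to\infty,\qquad \xi_{T_j}=o(2^{-j}\delta_{T_j}).$$

Partition $I_j$ into cells of side $h_j$. Draw independent fair bits $i_1,i_2,\dots$. Given the bits, let the marks be independent, those in $I_j$ having the distribution $\pi_{i_j}$ that belongs to $\mu_j$. By Lemma 2.1, this defines a single prior $\Pi$ on $\mathcal P$.

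Fix $j$, take the sample size $T_j$, and condition on all marks outside $I_j$. Under $\tilde P$, the points outside $I_j$ are independent of those inside, and their law does not depend on $i_j$. By Lemma 2.2 and the bound in (4.9), the scatterplot laws for $i_j=0$ and $i_j=1$ are within distance $\epsilon$ for large $j$.

The integral of $m$ outside $I_j$ is fixed by the conditioning. The integral over $I_j$ concentrates, up to $o_P(2^{-j}\delta_{T_j})$, at two values that differ by at least $c_*2^{-j}\delta_{T_j}$. All these bounds are uniform in the outside marks. Put

$$e_j(P)=P\big(|\hat\theta_{T_j}-\theta_I|>\xi_{T_j}\big).$$

The testing argument of the preceding proof gives $\int e_j\,d\Pi\ge(1-\epsilon)/2-o(1)$. Fatou's lemma, applied to $1-e_j$, yields $\int\limsup_je_j\,d\Pi\ge(1-\epsilon)/2$. Hence some $P\in\mathcal P$ has $\limsup_je_j(P)\ge\frac12-\epsilon$. □

**PROOF OF COROLLARY 3.1.** Let $\mathcal A$ be the event that $\mathcal C_T\subseteq[\theta_1-\frac34c_*\delta_T,\infty)$. By the hypothesis and Theorem 2.1(ii), it has probability at least $1-\alpha-o(1)$ under $\int P^M\,d\Pi_1$. By Theorem 2.1(i), it has probability at least $1-\alpha-\epsilon-o(1)$ under $\int P^A\,d\Pi_0$. With $\Pi_0$-probability tending to one,

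$$\theta_{B_T}<\theta_0+\tfrac14c_*\delta_T\le\theta_1-\tfrac34c_*\delta_T,$$

and then $\mathcal A$ excludes coverage. The $\Pi_0$-average of the coverage probability is thus at most $\alpha+\epsilon+o(1)$. □
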